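# Exact Regret Exponents for SkyBandit with a Temporally Correlated Gaussian Seed

Claude

*Autonomous unpublished manuscript*

***Abstract*—SkyBandit selects Starlink orbits with a confidence index whose width is multiplied by one Gaussian seed, shared by all orbits and drawn only once. We show that this rule can have regret $(1/2-o(1))T$ on two orbits, contrary to its stated $O(\sqrt{NT\ln T})$ guarantee. We then determine how much of the seed's persistence can be kept. Let the seed be any stationary standard Gaussian sequence whose autocorrelation tends to a limit $a$, and let $\sigma^2$ be its one-step prediction error. When availability may depend on past play, the worst-case regret on $N$ orbits is $N(T/N)^{\max\{1/2,\,1-\kappa\}}$ with $\kappa=2\sigma^2/(1+\sqrt{1-4a\sigma^2})$. This holds up to factors $(T/N)^{\epsilon}$ and $\sqrt{\ln T}$, once $N$ and $T/N$ exceed suitable constants. For availability fixed in advance, $\kappa$ becomes $(1-a)/a$. Within this class of seeds, the stated guarantee can hold under history-dependent availability at lag-one correlations arbitrarily close to $3/4$, but never above $3/4$. Finally, if the seed has a bounded spectral density, giving each orbit an independent copy yields regret $O(\sqrt{NT}\ln^{3/2}T)$, even where sharing the seed gives nearly linear regret.**

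## I. Introduction

A randomized learner explores because its noise is sometimes favorable to an untried action. If the noise persists over time, unfavorable periods persist too. If the available actions also depend on past decisions, an untried action may be offered during exactly those periods.

Both effects arise in SkyBandit, proposed by Zhang et al. [1] to speed up the construction of Starlink obstruction maps. A *user terminal (UT)* removes the orbits whose tracks are already mapped. It ranks the rest by an empirical mean plus $w$ times a confidence width, where $w\sim\mathcal N(0,1)$ is drawn once. Theorem 1 of [1] states a regret bound of $O(\sqrt{NT\ln T})$ for this rule.

That bound does not hold, because a negative seed makes the UT permanently pessimistic. On the other hand, redrawing the seed in every round is known to give nearly optimal regret [3], [5]. This leaves the question of how far one can move from a fresh seed toward a frozen one.

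The answer depends on how *predictable* the seed is. A choice between two well-known orbits reveals information about the shared seed, and the map records that choice. The map filter can then admit a better orbit only when the next seed is almost certain to reject it. Our contributions are as follows.

- In Sec. III, we let the seed be any stationary standard Gaussian sequence whose autocorrelation has a limit. This includes frozen, independent, autoregressive and band-limited seeds.
- In Sec. IV, we construct an instance on which SkyBandit's own filter acts as a predictor of the seed. It has deterministic rewards, at most two visible orbits per round, and synthetic tracks on $O(T)$ pixels.
- In Sec. V, we determine the regret exponent of every such seed, with and without filtering, for sufficiently many orbits. We deduce the best trade-off between lag-one correlation and regret. We also show that independent seeds remove the polynomial loss when the spectral density is bounded.
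- In Sec. VI, we work out examples. For a first-order autoregressive seed with coefficient $\phi$, filtering raises the exponent from $1/2$ to $\max\{1/2,\phi^2\}$.

## II. Related Work

We know of no earlier work that determines regret exponents in terms of the temporal correlation of the exploration noise. We first review shared perturbations and then persistent ones.

**Shared Perturbations:** The sleeping bandit model is that of Kleinberg et al. [2]. RandUCB [3] multiplies all confidence widths by a common random variable, drawn independently in each round. Xiong et al. [4] use one seed per episode in reinforcement learning. The closest work is CL-SG of Huang, Hu and Pan [5], which uses SkyBandit's index with a fresh Gaussian seed in each round. With one arm played per round, their upper bound is $O(\sqrt{NT}\ln T)$. The independent case of our Theorem 1 improves this to $O(\sqrt{NT\ln T})$.

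These analyses follow the Thompson sampling argument of charging regret to optimistic rounds [6], [7], and they keep the conditional probability of optimism above a constant. Our upper bounds start from the same idea. For a correlated Gaussian seed, however, that probability has no positive lower bound, and its tail determines the exponent.

**Persistent Noise:** Ensemble sampling reuses its perturbations but draws a fresh model index in each round. Recent work bounds the ensemble size that it needs [8], [9]. Ornstein–Uhlenbeck noise [10] and colored noise [11] are widely used for exploration in deep reinforcement learning, on empirical grounds. Yamagami et al. [12] study autocorrelation effects in a stochastic-process model for two-armed bandits. Our analysis of independent seeds uses a union bound over short transcripts, an idea from adaptive data analysis [13].

## III. System Model and Problem Formulation

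### A. System Model

There are $N$ orbits and $T$ rounds, with $2\le N\le T$. Each orbit $o$ has its own independent table of i.i.d. rewards in $[0,1]$ with mean $r(o)$, and its $n$-th selection returns the $n$-th entry. Let $\hat r_n(o)$ be the average of the first $n$ entries, with $\hat r_0(o)=1$. Let $n_o(t)$ be the number of selections of $o$ before round $t$.

Fix any $\alpha>0$. Given a nonempty available set $\mathcal O_t$, the UT selects the orbit $o_t\in\mathcal O_t$ that maximizes

$$\bar r_t(o)=\hat r_{n_o(t)}(o)+w_t\,\beta_t\,u_t(o),\qquad \beta_t=\sqrt{\alpha\ln t},\qquad u_t(o)=\frac1{\sqrt{n_o(t)+1}}. \tag{1}$$

All ties are broken in a fixed order. SkyBandit, as defined by Eq. (2) of [1], is the case $w_t\equiv w$.

Throughout, the seed is independent of the rewards and has the form

$$w_t=\sqrt a\,Z+v_t. \tag{2}$$

Here $a\in[0,1]$ and $Z\sim\mathcal N(0,1)$. The sequence $(v_t)_{t\in\mathbb Z}$ is centered, stationary, Gaussian and independent of $Z$. It has variance $1-a$, and its covariances tend to zero. Every stationary standard Gaussian sequence whose autocorrelation tends to $a$ has such a law, since $a$ is then the mass of its spectral measure at zero.

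Define

$$\sigma^2=\operatorname{Var}(v_0\mid v_{-1},v_{-2},\ldots),\qquad b=1-a-\sigma^2 .$$

The seed's variance thus has a frozen part $a$, a changing but predictable part $b$, and a fresh part $\sigma^2$. Averaging past seeds recovers $\sqrt aZ$, so $\sigma^2$ is also the prediction error of $(w_t)$.

Normalize spectral densities so that standard white noise has $f\equiv1$. The Kolmogorov–Szegő formula [14] states that $\sigma^2=\exp\big(\frac1{2\pi}\int_{-\pi}^{\pi}\ln f\big)$, where $f$ is the density of the absolutely continuous part of the spectrum.

### B. Problem Formulation

Let $o_t^\star$ maximize $r$ over $\mathcal O_t$, and let $\Delta_t=r(o_t^\star)-r(o_t)$. The regret is $R(T)=\mathbf E\sum_{t=1}^T\Delta_t$. We consider two kinds of availability.

- **Fixed schedules:** The sets $\mathcal O_t$ are chosen in advance.
- **Filters:** The set $\mathcal O_t$ is a function of past selections and rewards. A filter does not observe the seed.

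Let $R_{\rm fix}(N,T)\le R_{\rm fil}(N,T)$ be the corresponding suprema of $R(T)$ over reward laws and availability.

The *map filter* of [1] is a particular filter. In each round, each visible orbit has a predetermined *track*, which is a set of pixels. Selecting the orbit colors its track. The available orbits are the visible ones whose tracks contain an uncolored pixel, or all visible orbits if there is no such track.

Our results are expressed through

$$\kappa_{\rm fil}=\frac{2\sigma^2}{1+\sqrt{1-4a\sigma^2}},\qquad \kappa_{\rm fix}=\frac{1-a}{a}\in[0,\infty].$$

The number $\kappa_{\rm fil}$ is the smallest root of

$$\chi(\kappa)=a\kappa^2-\kappa+\sigma^2=(1-\kappa)\Big(\sigma^2-\kappa a-\frac{\kappa b}{1-\kappa}\Big). \tag{3}$$

Since $\chi(0)=\sigma^2\ge0\ge-b=\chi(1)$, we have $\kappa_{\rm fil}\in[0,1]$. Moreover, $\chi>0$ on $[0,\kappa_{\rm fil})$ and $\chi<0$ on $(\kappa_{\rm fil},1)$.

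We write $\Phi$ for the standard normal distribution function and $\mathbf E_Z=\mathbf E[\,\cdot\mid Z]$. Constants $C$ may depend on $\alpha$, the seed law and auxiliary parameters, but never on $N$, $T$ or the instance.

## IV. The Probing Instance

The instance has the following parameters, which are chosen in Lemma 7: integers $d\ge1$ and $\ell\ge d+1$, a number $\delta\in(0,1/4]$, thresholds $\theta_1,\ldots,\theta_d\in\mathbb R$, and signs $s_1,\ldots,s_d\in\{\pm1\}$. For $N\ge d+2$ and large $T/N$, put

$$n=N-d-1,\quad H=\Big\lfloor\frac T{d+5}\Big\rfloor,\quad m=\Big\lfloor\frac{\delta H}{\ell n}\Big\rfloor,\quad L=\sqrt{2\ln m},\quad \psi=\frac12\sqrt{\frac{\alpha\ln T}{H}}.$$

### A. Orbits and Rewards

All rewards are deterministic.

- A *reference* orbit $F$ has reward $1/2$.
- *Probe* orbits $P_1,\ldots,P_d$ have rewards $1/2-\psi\theta_jL$. These lie in $[0,1]$ for large $T$, since $\psi L=O(\ln T/\sqrt T)$.
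- *Target* orbits $G_1,\ldots,G_n$ have reward $1$.

A negative seed rejects an untried target. Indeed, if $n_{G_i}(t)=0$, $n_F(t)\ge3$, $\beta_t>1$ and $w_t\le-1$, then

$$\bar r_t(G_i)-\bar r_t(F)=\tfrac12+w_t\beta_t\big(1-u_t(F)\big)\le\tfrac12-\tfrac12\beta_t<0. \tag{4}$$

### B. Visibility Schedule

First, each $P_j$ is visible alone for $H-1$ rounds, and $F$ is visible alone for $4H-1$ rounds. Then come $n$ *epochs*, each consisting of $m$ *blocks* of $\ell$ rounds. Together the epochs last at most $\delta H$ rounds, so they end by round $T$. Each block of epoch $i$ proceeds as follows.

1. In its $j$-th round, for $j\le d$, the visible orbits are $F$ and $P_j$. Probe $j$ *passes* if $s_j=1$ and $F$ is selected, or if $s_j=-1$ and $P_j$ is selected.
2. In its $(d+1)$-th round, called the *offer round*, the visible orbits are $F$ and $G_i$.

In all remaining rounds, only $F$ is visible.

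### C. Tracks

In every round, each visible orbit other than a target has on its track a pixel that is used nowhere else. Such an orbit is therefore always available.

Each block also has one *flag* pixel. In each probe round of the block, the flag is added to the track of the orbit whose selection would fail the probe. In the offer round, the track of $G_i$ consists of the flag alone.

Under the map filter, **$G_i$ is therefore available in an offer round exactly when all $d$ probes of that block have passed.** The instance uses at most $3T$ pixels.

## V. Analytical Results

### A. The Frozen Seed

**Proposition 1.** *For every $\alpha>0$, SkyBandit has $R(T)\ge(1/2-o(1))T$ on a fixed schedule with two orbits and deterministic rewards.*

*Proof.* Let $F$ have reward $0$ and $G$ have reward $1$. Offer $F$ alone for $t_0=\lceil\sqrt T\rceil\ge3$ rounds, and both orbits afterwards. While $G$ is untried and $t>t_0$,

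$$\bar r_t(G)-\bar r_t(F)=1+w\beta_t\big(1-u_t(F)\big),\qquad 1-u_t(F)\ge\tfrac12 .$$

Hence $G$ is never selected if $w<-2/\beta_{t_0}$. This gives $R(T)\ge(T-t_0)\,\Phi(-2/\beta_{t_0})$. □

This contradicts Theorem 1 of [1]. Lemma 3 there applies Markov's inequality at a level that depends on $w$, and then bounds the resulting probability by averaging over the same $w$.

### B. Regret Analysis

**Theorem 1.** *Fix $\alpha>0$ and a seed of the form (2). Let $(R_*,\kappa_*)$ be either $(R_{\rm fil},\kappa_{\rm fil})$ or $(R_{\rm fix},\kappa_{\rm fix})$.*

*(i) If $\kappa_*>1/2$, then $R_*(N,T)\le C\sqrt{NT\ln T}$ for all $2\le N\le T$.*

*(ii) If $\kappa_*\le1/2$, then for every $\epsilon\in(0,1/2)$ there are constants $C,N_0,M_0$ such that, for all $N\ge N_0$ and $T\ge M_0N$,*

$$C^{-1}N\Big(\frac TN\Big)^{1-\kappa_*-\epsilon}\le R_*(N,T)\le CN\Big(\frac TN\Big)^{1-\kappa_*+\epsilon}\sqrt{\ln T}.$$

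*The lower bounds in (ii) use deterministic rewards and at most two visible orbits per round. The one for $R_{\rm fil}$ holds for the map filter. One may take $N_0=2$ for fixed schedules, and $N_0=3$ for filters when $(v_t)$ is first-order autoregressive.*

Every algorithm has worst-case regret $\Omega(\sqrt{NT})$ with Bernoulli rewards and all orbits available [15]. We therefore call $\max\{1/2,1-\kappa_*\}$ the *regret exponent* of the seed.

*Proof.* Write $u_t=u_t(o_t)$ and $u_t^\star=u_t(o_t^\star)$. Put $c=\sqrt{3/\alpha}$ and $W_t=c+|w_t|$. There are four steps.

1) **Decomposition:** Let $\mathcal E_1=\emptyset$. For $t\ge2$, let $\mathcal E_t$ be the event that $|\hat r_k(o)-r(o)|\le c\beta_t/\sqrt{k+1}$ for all $o$ and all $0\le k<t$. These events depend only on the reward tables. By Lemma 2 in the Appendix,

$$R(T)\le 3N+\beta_T\underbrace{\mathbf E\sum_tW_tu_t}_{\rm(I)}+\beta_T\underbrace{\mathbf E\sum_tW_tu_t^\star\mathbf 1[\mathcal E_t]}_{\rm(II)}.$$

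2) **Bounding (I):** By Hölder's inequality, Lemma 1 and Jensen's inequality,

$${\rm(I)}\le\mathbf E\Big[\Big(\sum_tu_t^{3/2}\Big)^{2/3}\Big(\sum_tW_t^3\Big)^{1/3}\Big]\le C\sqrt{NT}.$$

3) **Bounding (II):** Take $0<\kappa<\min\{\kappa_*,1\}$ with $\kappa\ne1/2$, and put

$$q=1/\kappa,\qquad \lambda=\frac{\kappa}{1-\kappa},\qquad S_q=N(T/N)^{\max\{1-q/2,\,0\}}.$$

Lemma 4 (for filters) and Lemma 5 (for fixed schedules) provide positive random weights $\pi_t$ such that

$$\mathbf E_Z\sum_t\pi_t(u_t^\star)^q\mathbf 1[\mathcal E_t]\le CS_q, \tag{5}$$

$$\mathbf E_Z\big[W_t^{1+\lambda}\pi_t^{-\lambda}\big]\le M(Z),\qquad \mathbf E\,M(Z)^{1-\kappa}<\infty. \tag{6}$$

The function $M$ does not depend on $t$, $N$, $T$ or the instance. Write $W_tu_t^\star=(\pi_t^\kappa u_t^\star)(W_t\pi_t^{-\kappa})$. Hölder's inequality, applied conditionally on $Z$ with exponents $q$ and $1+\lambda$, gives

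$${\rm(II)}\le(CS_q)^\kappa\,\mathbf E\big(TM(Z)\big)^{1-\kappa}\le CN(T/N)^{\max\{1/2,\,1-\kappa\}}.$$

Choosing $\kappa>1/2$ proves (i). Choosing $\kappa=\kappa_*-\epsilon$ proves the upper bound in (ii), which is trivial if $\kappa_*\le\epsilon$.

4) **Lower bounds:** Apply Lemma 6 or Lemma 7 with $\kappa=\kappa_*+\epsilon$. If $a=1$, then $\kappa_{\rm fil}=\kappa_{\rm fix}=0$ and Lemma 6 serves in both cases. This is because the map filter reproduces any fixed schedule when every track contains a new pixel. □

### C. The Largest Admissible Correlation

SkyBandit has lag-one correlation $\varrho=\mathbf E[w_tw_{t+1}]$ equal to $1$. The next result gives the best exponent at each correlation from $1/2$ upward.

**Corollary 1.** *Every seed of the form (2) has $\kappa_{\rm fil}\le2(1-\varrho)$. For $\varrho\in[1/2,1)$, equality holds when $a=1/2$ and $(v_t)$ is first-order autoregressive with coefficient $2\varrho-1$. For such $\varrho$, the smallest regret exponent under filtering is therefore*

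$$\max\{1/2,\ 2\varrho-1\}.$$

*In particular, $R_{\rm fil}=O(\sqrt{NT\ln T})$ is attainable for every $\varrho\in[1/2,3/4)$ and for no $\varrho>3/4$.*

*Proof.* The case $a=1$ is immediate. Otherwise, put $x=1-\varrho$ and $A=1-a$. Predicting $v_0$ from $v_{-1}$ alone shows that $\sigma^2\le A-(A-x)^2/A=2x-x^2/A$. Hence

$$\chi(\kappa)\le\kappa^2-\kappa+2x-\big(A\kappa^2+x^2/A\big)\le(1-\kappa)(2x-\kappa).$$

Thus $\chi(2x)\le0$, and so $\kappa_{\rm fil}\le2x$.

For the stated seed, put $\phi=2\varrho-1$. Its lag-one correlation is $(1+\phi)/2=\varrho$, and $\sigma^2=(1-\phi^2)/2$. This gives $\kappa_{\rm fil}=1-\phi=2(1-\varrho)$. The remaining claims follow from Theorem 1. □

### D. Independent Seeds

The probes work because they reveal the target's perturbation without selecting the target. Independent seeds prevent this.

**Theorem 2.** *Suppose that $a=0$ and that the seed has a spectral density bounded by $\Lambda$. In (1), replace $w_t$ by $w_t(o)$, where the sequences $w(o)$ are independent copies of the seed. Then, under every filter, $R(T)\le C\sqrt{NT}\ln^{3/2}T$, where $C$ depends only on $\alpha$ and $\Lambda$.*

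*Proof.* Call round $t$ a *miss* of $o$ if $o=o_t^\star\ne o_t$ and

$$\bar r_t(o_t)<\hat r_{n_o(t)}(o)+c\beta_tu_t(o).$$

Let $W=c+\max_{t\le T,\,o}|w_t(o)|$. The Gaussian maximal inequality gives $\mathbf EW\le c+\sqrt{2\ln(2NT)}$.

On $\mathcal E_t$, we have

$$r(o_t^\star)-W\beta_tu_t^\star\le\bar r_t(o_t)\le r(o_t)+W\beta_tu_t.$$

If round $t$ is not a miss and $o_t\ne o_t^\star$, then $\mathcal E_t$ also gives $\bar r_t(o_t)\ge r(o_t^\star)$. Therefore, on $\mathcal E_t$,

$$\Delta_t\le W\beta_T\big(u_t+u_t^\star\,\mathbf 1[t\text{ is a miss}]\big).$$

By Lemma 8, outside an event of probability $2/T^2$, the $j$-th miss of each orbit has $u_t^\star\le\sqrt{C\ln T/j}$. There are at most $T$ misses in total. By the Cauchy–Schwarz inequality, the sum of $u_t^\star$ over them is then at most $2\sqrt{CNT\ln T}$. Lemma 1 and the first claim of Lemma 2 now give

$$R(T)\le3N+2/T+C\,\mathbf E[W]\,\beta_T\sqrt{NT\ln T}. \qquad □$$

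## VI. Examples and Scope

### A. Examples

Table I evaluates Theorem 1 for several seeds.

TABLE I. REGRET EXPONENTS OF A SHARED SEED.

| Seed | $a$ | $\sigma^2$ | Fixed schedules | Filters |
|---|---|---|---|---|
| Fresh in each round | $0$ | $1$ | $1/2$ | $1/2$ |
| Frozen | $1$ | $0$ | $1$ | $1$ |
| Frozen plus fresh | $a$ | $1-a$ | $\max\{\frac12,2-\frac1a\}$ | $\max\{\frac12,2-\frac1a\}$ |
| Autoregressive, coefficient $\phi\in(-1,1)$ | $0$ | $1-\phi^2$ | $1/2$ | $\max\{\frac12,\phi^2\}$ |
| Flat spectrum on $[-\Omega,\Omega]$, $0<\Omega<\pi$ | $0$ | $0$ | $1/2$ | $1$ |

The last row is the extreme case. Its autocorrelation at lag $s\ge1$ is $\sin(\Omega s)/(\Omega s)$, which is at most $(\pi-\Omega)/\Omega$ in absolute value. Uniformly small correlations can therefore raise the exponent from $1/2$ to $1$ under filtering. By Theorem 2, independent copies of the same seed have exponent $1/2$.

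### B. Scope

The lower bounds concern the selection rule (1), not the sleeping bandit problem itself. For example, the constant choice $w_t=2c$ has regret $O(\sqrt{NT\ln T})$ by Lemmas 1 and 2.

The tracks in Sec. IV are synthetic, and the map grows with $T$. We make no claim about real ephemerides or about the emulation results of [1]. For general seeds, $N_0$ may grow as $\epsilon$ decreases. At $\kappa_*=1/2$, we determine the exponent but not the logarithmic factors.

## VII. Conclusion

SkyBandit's frozen seed has linear worst-case regret. For stationary Gaussian seeds whose autocorrelation converges, we have determined the regret exponent with and without filtering. On fixed schedules, only the frozen part of the variance matters. Under filtering, all of the predictable variance matters, and SkyBandit's own map filter attains the worst case whenever the exponent exceeds $1/2$. Within this class, the intended guarantee can be recovered at lag-one correlations approaching $3/4$, but not above it.

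## Appendix

**Lemma 1.** *For $q>0$ with $q\ne2$, every run satisfies $\sum_tu_t^q\le CS_q$.*

*Proof.* The sum equals $\sum_o\sum_{k=1}^{n_o(T+1)}k^{-q/2}$. For $q>2$, each inner sum is bounded by a constant. For $q<2$, it is at most $n_o(T+1)^{1-q/2}/(1-q/2)$, and the claim follows from concavity and $\sum_on_o(T+1)=T$. □

**Lemma 2.** *We have $\sum_t\Pr(\overline{\mathcal E}_t)\le3N$. For a shared seed, on $\mathcal E_t$ we have $\Delta_t\le W_t\beta_t(u_t+u_t^\star)$, and $w_t\ge2c$ implies $u_t^\star\le3u_t$.*

*Proof.* Let $t\ge2$. The condition for $k=0$ always holds, since $c\beta_t=\sqrt{3\ln t}>1$. For $k\ge1$, Hoeffding's inequality bounds its failure probability by $2\exp(-6k\ln t/(k+1))\le2t^{-3}$. Hence $\sum_t\Pr(\overline{\mathcal E}_t)\le1+2N\sum_{t\ge2}t^{-2}\le3N$.

On $\mathcal E_t$, the inequality $\bar r_t(o_t^\star)\le\bar r_t(o_t)$ gives

$$0\le\Delta_t\le(w_t+c)\beta_tu_t-(w_t-c)\beta_tu_t^\star .$$

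Both remaining claims follow. □

**Lemma 3.** *Let $g\sim\mathcal N(0,b')$ be independent of $Z$, and let $\varsigma>0$. Put $\mu=\sqrt aZ+g$ and $p=\Phi((\mu-2c)/\varsigma)$. If $k\ge0$, $\lambda>0$ and $\lambda b'<s<\varsigma^2$, then*

$$\mathbf E_Z\big[(1+|\mu|)^kp^{-\lambda}\big]\le C\exp\Big(\frac{\lambda aZ^2}{2(s-\lambda b')}\Big).$$

*Proof.* For all real $z$, $\Phi(z)\ge(2\pi)^{-1/2}e^{-(|z|+1)^2/2}$. Since $s<\varsigma^2$, it follows that $(1+|\mu|)^kp^{-\lambda}\le Ce^{\lambda\mu^2/(2s)}$. Integrating $e^{\lambda\mu^2/(2s)}$ over $g$ gives $(1-\lambda b'/s)^{-1/2}$ times the stated exponential. □

**Lemma 4.** *Let $0<\kappa<\kappa_{\rm fil}$ with $\kappa\neq1/2$. Under any filter, there are weights satisfying (5) and (6).*

*Proof.* By (3), we can choose $s$ with $\kappa a+\lambda b<s<\sigma^2$. Let $\mathcal F_t$ be generated by the reward tables, $Z$ and $(v_j)_{j<t}$. Given $\mathcal F_t$, the seed $w_t$ has law $\mathcal N(\mu_t,\sigma^2)$. Here $\mu_t-\sqrt aZ\sim\mathcal N(0,b)$ is independent of $Z$. Set

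$$\pi_t=\Pr(w_t\ge2c\mid\mathcal F_t)=\Phi\big((\mu_t-2c)/\sigma\big).$$

Both $u_t^\star$ and $\mathcal E_t$ are $\mathcal F_t$-measurable. By Lemma 2,

$$\mathbf E_Z\big[\pi_t(u_t^\star)^q\mathbf 1[\mathcal E_t]\big]=\mathbf E_Z\big[\mathbf 1[w_t\ge2c]\,(u_t^\star)^q\mathbf 1[\mathcal E_t]\big]\le3^q\,\mathbf E_Z[u_t^q].$$

Summing over $t$ and applying Lemma 1 gives (5).

Next, $\mathbf E[W_t^{1+\lambda}\mid\mathcal F_t]\le C(1+|\mu_t|)^{1+\lambda}$. By Lemma 3, we may take

$$M(Z)=C\exp\Big(\frac{\lambda aZ^2}{2(s-\lambda b)}\Big).$$

Since $\lambda(1-\kappa)=\kappa$ and $\kappa a<s-\lambda b$, the variable $M(Z)^{1-\kappa}$ is integrable. □

**Lemma 5.** *Let $0<\kappa<\min\{\kappa_{\rm fix},1\}$ with $\kappa\ne1/2$. On any fixed schedule, there are weights satisfying (5) and (6).*

*Proof.* Here $\kappa a<1-a$, so $a<1$. Fix a small $\eta>0$. For an orbit $o$, let $t_1<t_2<\cdots$ be the rounds with $o_t^\star=o$. These rounds are deterministic. For $t=t_k$, let $D_t$ be the smallest $j\in\{1,\ldots,k\}$ such that $j=k$ or $w_{t_{k-j}}\ge2c$. Set $\pi_t=D_t^{-1-\eta}$.

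*Proof of (5).* Group the rounds $t_k$ of $o$ by the value of $i=k-D_{t_k}$. The values of $D_t$ within a group are distinct, so the weights in a group sum to at most $\sum_{j\ge1}j^{-1-\eta}$. Counts never decrease, so $u_t^\star\le u_{t_i}^\star$ in a group with $i\ge1$, where $w_{t_i}\ge2c$. In the group $i=0$, we use $u_t^\star\le1$. By Lemma 2,

$$\sum_t\pi_t(u_t^\star)^q\le C\Big(N+\sum_t\mathbf 1[\overline{\mathcal E}_t]+3^q\sum_tu_t^q\Big).$$

The events $\mathcal E_t$ are independent of $Z$, and $N\le S_q$. Lemmas 1 and 2 therefore give (5).

*Proof of (6).* Put $b'=\eta(1-a)$ and $\varsigma^2=(1-\eta)(1-a)$. Choose $\ell$ such that all covariances of $v$ at lags of at least $\ell$ are at most $b'$. The event $D_t>j$ forces the seed to be below $2c$ in $j$ deterministic rounds. Among these, $\lceil j/\ell\rceil$ are pairwise at least $\ell$ apart.

Slepian's inequality [16] states that, for centered Gaussian vectors with the same variances, larger covariances give a larger probability that all coordinates lie below a given level. Compare $v$ in the chosen rounds with the variables $g+g_i$, where $g\sim\mathcal N(0,b')$ and the $g_i\sim\mathcal N(0,\varsigma^2)$ are independent. With $p$ as in Lemma 3,

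$$\Pr(D_t>j\mid Z)\le\mathbf E_Z(1-p)^{j/\ell}\le\mathbf E_Z\,e^{-pj/\ell}.$$

Given $Z$, the variable $D_t$ is thus stochastically dominated by $1+\ell X/p$, with $X$ an independent unit exponential. For $\lambda'=\lambda(1+\eta)^2$, this gives $\mathbf E_ZD_t^{\lambda'}\le C\,\mathbf E_Zp^{-\lambda'}$. Hölder's inequality and Lemma 3, with $s=(1-2\eta)(1-a)$, now yield

$$\mathbf E_Z\big[W_t^{1+\lambda}D_t^{\lambda(1+\eta)}\big]\le C(1+|Z|)^{1+\lambda}\exp\Big(\frac{\lambda(1+\eta)aZ^2}{2(1-a)(1-2\eta-\lambda'\eta)}\Big)=:M(Z).$$

As $\eta\to0$, the coefficient of $Z^2$ in the exponent of $M(Z)^{1-\kappa}$ tends to $\kappa a/(2(1-a))<1/2$. Hence (6) holds for small $\eta$. □

**Lemma 6.** *If $\kappa_{\rm fix}<\kappa<1$, then $R_{\rm fix}(N,T)\ge C^{-1}N(T/N)^{1-\kappa}$ whenever $N\ge2$ and $T/N$ is large enough.*

*Proof.* Use the reference $F$ and $n=N-1$ targets from Sec. IV-A. Offer $F$ alone for $\lfloor T/2\rfloor$ rounds. Then offer each pair $\{F,G_i\}$ for $m=\lfloor T/(2n)\rfloor$ rounds, and $F$ alone in any remaining rounds.

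Let $z=\sqrt{2(1-a)\ln(2m)}$. By a union bound, with probability at least $1/2$ we have $v_t\le z$ in all $m$ rounds of $G_i$. Independently, $\sqrt aZ\le-z-1$ with probability $m^{-\kappa_{\rm fix}-o(1)}$, which is at least $m^{-\kappa}$ for large $m$. When both events occur, (4) shows that each of these rounds costs $1/2$. Hence $R(T)\ge nm^{1-\kappa}/4$. □

**Lemma 7.** *Let $a<1$ and $\kappa_{\rm fil}<\kappa<1$. The parameters of Sec. IV can be chosen, independently of $N$ and $T$, so that $R(T)\ge C^{-1}N(T/N)^{1-\kappa}$ whenever $N\ge d+2$ and $T/N$ is large enough. If $(v_t)$ is first-order autoregressive, one may take $d=1$.*

*Proof.* **Choosing the parameters:** The spectral measure of $v$ is nonzero, and it has no atoms because the covariances tend to zero. A nonzero trigonometric polynomial has finitely many zeros in a period. Hence every finite covariance matrix of $v$ is nonsingular.

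Let $V=(v_1,\ldots,v_d)^\top$ have covariance $\Sigma$, and write $\mathbf E[v_{d+1}\mid V]=h^\top V$. Put $b_d=h^\top\Sigma h$ and $\sigma_d^2=1-a-b_d>0$. As $d\to\infty$, we have $\sigma_d^2\to\sigma^2$ and $b_d\to b$. In the autoregressive case, equality holds already at $d=1$. By (3), we can fix $d$ such that

$$\Gamma:=\kappa a+\frac{\kappa b_d}{1-\kappa}>\sigma_d^2 .$$

For $\tau>0$, put $x=\kappa\tau$ and $y=\kappa\tau/(1-\kappa)$, so that $xa+yb_d=\tau\Gamma$. Define

$$Q_0=x^2a,\qquad Q_1=y^2b_d,\qquad Q_2=\tau^2\Gamma^2/\sigma_d^2 .$$

These will be the large-deviation exponents of a low frozen part, a low prediction, and a seed that is high despite both. We have $Q_0+(1-\kappa)Q_1=\kappa\tau^2\Gamma<\kappa Q_2$, that is, $Q_0+Q_1<\kappa(Q_1+Q_2)$. All three quantities scale as $\tau^2$, so we can fix $\tau$ with

$$Q_0+Q_1<\kappa,\qquad Q_1+Q_2>1. \tag{7}$$

Let $\xi=-y\Sigma h$. Then $h^\top\xi=-yb_d$ and $\xi^\top\Sigma^{-1}\xi=Q_1$. Set $\theta_j=\xi_j-xa$. Set $s_j=1$ if $h_j\ge0$, and $s_j=-1$ otherwise.

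Now take a small $\eta>0$. The constants in $O(\eta)$ below depend only on the quantities already fixed. Choose $\delta\in(0,1/4]$ with $8\delta\max_j|\theta_j|\le\eta$. The block length $\ell$ is chosen below in terms of $\eta$. Finally, we take $T/N$ large, which makes both $T$ and $m$ large. In particular, $\eta L\ge2$, and $\beta_t>1$ during the epochs.

**What a probe measures:** In a round $t$ with probe $j$,

$$\bar r_t(P_j)-\bar r_t(F)=w_t\psi_t-\psi\theta_jL,\qquad\psi_t=\beta_t\big(u_t(P_j)-u_t(F)\big).$$

Throughout the epochs, $n_{P_j}(t)+1\in[H,(1+\delta)H]$ and $n_F(t)+1\in[4H,(4+\delta)H]$. Therefore

$$2\sqrt H\big(u_t(P_j)-u_t(F)\big)\in[1-\delta,1+\delta].$$

Since $t\ge4H$, we also have $\beta_t/\beta_T\in[1-\delta,1]$ for large $T$. It follows that $|\psi_t/\psi-1|\le2\delta$, and so $|\psi/\psi_t-1|\le4\delta$.

Let $\mathcal Z=\{|Z+x\sqrt aL|\le1\}$. For large $m$, $\Pr(\mathcal Z)\ge m^{-Q_0-\eta}$. The UT selects $P_j$ if $v_t$ is above the threshold $\theta_jL\psi/\psi_t-\sqrt aZ$, and selects $F$ if $v_t$ is below it. On $\mathcal Z$, this threshold is within $4\delta|\theta_j|L+1\le\eta L$ of $\xi_jL$. Hence, on $\mathcal Z$ and for every history,

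$$s_j(v_t-\xi_jL)\le-2\eta L\ \Longrightarrow\ \text{probe $j$ passes}\ \Longrightarrow\ s_j(v_t-\xi_jL)\le\eta L. \tag{8}$$

**Offers and escapes:** Fix an epoch. For its $k$-th block, let $V_k\in\mathbb R^d$ list the values of $v$ in the probe rounds, and let $v'_k$ be its value in the offer round. Define

$$Y_k=-y\,h^\top V_k,\qquad J_k=\frac{\tau\Gamma}{\sigma_d^2}\big(v'_k-h^\top V_k\big).$$

For each $k$, these are independent centered Gaussians with variances $Q_1$ and $Q_2$. The rounds that they involve in different blocks are at least $\ell-d$ apart. We can therefore fix $\ell\ge d+1$ such that $2\operatorname{Cov}(Y_k,Y_i+J_i)\le\eta$ for all $i\ne k$.

Let $A_k$ be the event that $s_j(V_{k,j}-\xi_jL)\in[-3\eta L,-2\eta L]$ for all $j$. By (8), the target is available in block $k$ on $\mathcal Z\cap A_k$. Also, $A_k$ implies $Y_k\ge Q_1L$.

The event $A_k$ places $V_k$ in a box of volume $(\eta L)^d\ge1$, whose points have the form $L(\xi+e)$ with $\|e\|_\infty\le3\eta$. The density of $V_k$ at such a point is a constant times $m^{-(\xi+e)^\top\Sigma^{-1}(\xi+e)}$. Thus, for large $m$,

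$$\Pr(A_k)\ge m^{-Q_1-O(\eta)}. \tag{9}$$

Say that block $k$ *escapes* if all its probes pass and the seed exceeds $-1$ in its offer round. On $\mathcal Z$, an escape and (8) imply

$$h^\top V_k\le(-yb_d+\eta\|h\|_1)L,\qquad v'_k>-1-\sqrt aZ\ge(xa-\eta)L .$$

Put $K=y\|h\|_1+\tau\Gamma(\|h\|_1+1)/\sigma_d^2$. Since $xa+yb_d=\tau\Gamma$, an escape on $\mathcal Z$ implies the event

$$B_k=\{Y_k+J_k\ge(Q_1+Q_2-K\eta)L\}.$$

**Escapes are rare:** A centered Gaussian of variance at most $s$ exceeds $zL\geq 0$ with probability at most $m^{-z^2/s}$. For small $\eta$, this gives

$$\Pr(B_k)\le m^{-Q_1-Q_2+O(\eta)}.$$

For $i\ne k$, the event $A_k\cap B_i$ implies $Y_k+Y_i+J_i\ge(2Q_1+Q_2-K\eta)L$. The left side has variance at most $2Q_1+Q_2+\eta$, so

$$\Pr(A_k\cap B_i)\le m^{-2Q_1-Q_2+O(\eta)}.$$

Combining these bounds with (9), we obtain

$$\Pr\Big(\bigcup_{i=1}^mB_i\ \Big|\ A_k\Big)\le m^{-Q_2+O(\eta)}+m^{1-Q_1-Q_2+O(\eta)}\le\frac12 .$$

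The last inequality holds for small $\eta$ and large $m$, by (7) and $Q_2>0$.

**Counting the regret:** Suppose that $\mathcal Z$ holds and no $B_i$ holds. Then no block of the epoch escapes. The target is untried when the epoch begins, so (4) and induction show that it is never selected. Each block in which $A_k$ holds then costs $1/2$.

The event $\mathcal Z$ is independent of all the $A_k$ and $B_i$, and every $\Delta_t$ is nonnegative. The expected regret of the epoch is therefore at least

$$\frac12\Pr(\mathcal Z)\sum_{k=1}^m\Pr\Big(A_k\setminus\bigcup_iB_i\Big)\ge\frac14\,m^{1-Q_0-Q_1-O(\eta)}\ge\frac14\,m^{1-\kappa},$$

where the last step uses (7) with $\eta$ small. There are $n\ge N/(d+2)$ epochs, and $m\ge T/(CN)$. Summing over the epochs proves the claim. □

**Lemma 8.** *In the setting of Theorem 2, there is a constant $K=K(\alpha,\Lambda)$ for which the following holds with probability at least $1-2/T^2$. For all $o$ and $j$, if round $t$ is the $j$-th miss of $o$, then $j\le K(n_o(t)+1)\ln T$.*

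*Proof.* Let $\gamma=\mathbf E(g-c)^+>0$, where $g\sim\mathcal N(0,1)$. For a deterministic nonempty set $B$ of rounds, the sum $\sum_{s\in B}(w_s(o)-c)^+$ has mean $\gamma|B|$. The covariance matrix of $(w_s(o))_{s\in B}$ has norm at most $\Lambda$. The sum is therefore a $\sqrt{\Lambda|B|}$-Lipschitz function of a standard Gaussian vector.

A $D$-Lipschitz function of such a vector falls at least $z$ below its mean with probability at most $e^{-z^2/(2D^2)}$ [16]. Hence

$$\Pr\big(w_s(o)<c\ \text{ for all }s\in B\big)\le e^{-\gamma^2|B|/(2\Lambda)}. \tag{10}$$

Fix $o$, and condition on the reward tables and on the seeds of all other orbits. The run up to round $t$ is then determined by the set $S\subseteq\{1,\ldots,t\}$ of rounds in which $o$ is selected. Indeed, each available set is a function of the history, and in a round outside $S$ the UT selects the available orbit of highest index other than $o$.

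Each feasible pair $(t,S)$ thus determines the set $B(t,S)$ of misses of $o$ up to round $t$, without reference to $w(o)$. In an actual miss $s$, we have $\bar r_s(o)\le\bar r_s(o_s)$, and so $w_s(o)<c$.

Take $K=8\Lambda/\gamma^2$. Consider a pair with $|S|=k$ and $|B(t,S)|>K(k+1)\ln T$. By (10), it describes the actual run with probability at most $T^{-4(k+1)}$. There are at most $T^{k+1}$ pairs with $|S|=k$. A union bound over pairs and orbits gives a failure probability of at most $N\sum_{k\ge0}T^{-3(k+1)}\le2/T^2$.

Finally, if round $t$ is the $j$-th miss of $o$, the actual pair has $|S|=n_o(t)$ and $|B(t,S)|=j$. □
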